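# Identifiability and sharp recording time in time-resolved photoacoustic tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model of photoacoustic tomography in which a parabolic equation for the light drives a wave equation for the pressure. Its four coefficients (absorption, diffusion, Grüneisen coefficient and sound speed) are smooth, positive and unknown inside the body. The pressure is recorded up to time $T$ on an arbitrarily small open set outside the body.

Suppose that the coefficients are known near the surface, and that all time-dependent illuminations of one small patch of it are available. We then describe exactly what the data determine. Once $T$ exceeds the first arrival time, they determine the absorption and the diffusion in the whole body. They determine the sound speed and the Grüneisen coefficient at the points whose travel time to the detectors is less than $T$, and nothing more. No convexity or non-trapping condition is needed.

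If instead all sources in a small region adjacent to the surface are available, the four coefficients are determined in finite time without prior knowledge near the surface. One explicit source suffices when the recording time is infinite.

**Keywords:** Photoacoustic tomography; identifiability; partial data; Carleman estimate.

**AMS classification:** 35R30, 35M33, 35B60, 92C55

## 1 Introduction

In photoacoustic tomography, a laser heats a body, the tissue expands, and the resulting ultrasound wave is recorded outside. Bergounioux, Bonnefond, Haberkorn and Privat [6] describe this experiment by the system

$$
\frac1\nu\partial_tI-\operatorname{div}(D\nabla I)+\mu_aI=S,\qquad 
\partial_t^2p-\operatorname{div}(c^2\nabla p)=\mathbb 1_\Omega\Gamma\mu_aI. \tag{1.1}
$$

Here $\Omega$ is the body, $I$ the fluence rate, $p$ the time integral of the pressure and $\nu$ the speed of light. They take the Grüneisen coefficient $\Gamma$ and the sound speed $c$ as known, and seek the absorption $\mu_a$ and the diffusion $D$ by optimal control (see also [7]). They leave identifiability open, and they expect that at least two sources are necessary.

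Most of the theory concerns the quasi-static approximation, in which $\nu^{-1}\partial_tI$ is dropped. Three groups of results are relevant here.

- *Known sound speed.* When $\Gamma$ is known, the absorbed energies for suitable illuminations determine $\mu_a$ and $D$ [4]. Bal and Ren [2] showed that no set of illuminations determines all three of $\mu_a,D,\Gamma$. This obstruction has been removed by using several wavelengths [3], piecewise constant coefficients [17], or additional optical measurements [18].

- *Unknown sound speed.* If the initial pressure is known, the speed is determined in regions foliated by strictly convex surfaces [22]. Joint recovery of the speed and the initial pressure has been obtained under structural or monotonicity assumptions [11, 15, 16], and in the Born approximation with sliced illuminations [12].

- *Time-resolved optical tomography.* Time dependence separates $\mu_a$ from $D$ when the outgoing light itself is measured [1]. In photoacoustics this light is not observed.

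In this paper we keep the time derivative in (1.1), and show that pressure data alone then identify all four smooth coefficients.

For surface illuminations and media known near the surface, Corollary 3.1 gives a necessary and sufficient condition for two media to produce the same data. The optical coefficients are determined everywhere as soon as the first sound reaches the detectors. The coefficients $c$ and $\Gamma$ are determined in the *one-way* travel time, which is half of the time needed for echo measurements. Theorem 3.1 requires prior knowledge only near a part of the surface. Theorem 4.1 requires none inside the body, but uses sources under the surface, as in [6]. Theorem 4.2 reduces these to a single source, with infinite recording time. To our knowledge, these are the first uniqueness results for the four coefficients of (1.1).

The proof exploits the two speeds of propagation. We first show that the pressure near the surface determines the light there. This reduces the recovery of $(\mu_a,D)$ to a known theorem of the boundary control method [5, 13]. The main step concerns $(c,\Gamma)$. Unique continuation for the light is instantaneous, so it carries the data to an acoustic wave front inside the body. On that front we obtain an elliptic system for the unknown coefficients, and no convexity is involved.

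Using a front in place of the initial time in the Bukhgeim–Klibanov method [8] is an idea found in Rakesh and Salo [19]. We treat the nonlinearity by interpolation, in the spirit of [21], and by an iteration of De Giorgi type.

Section 2 presents the model and the tools. Section 3 treats surface illuminations, and Section 4 sources under the surface.

## 2 The photoacoustic model

### 2.1 The direct problem

Let $\mathcal B\subset\mathbb R^d$, $d\ge2$, be a ball, and let $\Omega\Subset\mathcal B$ be a domain with smooth connected boundary. A **medium** consists of positive functions $\mu_a,D,\Gamma\in C^\infty(\overline\Omega)$ and $c\in C^\infty(\overline{\mathcal B})$. The constant $\nu>0$ and the values of $c$ outside $\Omega$ are the same for all media. We set

$$
h=\Gamma\mu_a,\quad L=-\operatorname{div}(D\nabla)+\mu_a,\quad H=\nu^{-1}\partial_t+L,\quad A=-\operatorname{div}(c^2\nabla),\quad \Box=\partial_t^2+A.
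$$

Solutions of the state and adjoint equations below vanish for $t\le0$. Given a volume source $S$ and a surface illumination $g$, the **state equations** are

$$
\begin{cases}HI=S\ \text{ in }\Omega,& I=g\ \text{ on }\partial\Omega,\\ \Box p=\mathbb 1_\Omega hI\ \text{ in }\mathcal B,& p=0\ \text{ on }\partial\mathcal B.\end{cases}\tag{2.2}
$$

For smooth compactly supported sources, $I$ is smooth up to the boundary, and $p$ is smooth in $t$ with values in $H^2(\mathcal B)$. For finite $T$, taking $\mathcal B$ large covers propagation in free space.

The data are the values of $p$ on $(0,T)\times\omega$, where $\omega\subset\mathcal B\setminus\overline\Omega$ is open and nonempty. Lengths and distances are measured in the metric $c^{-2}dx^2$.

For $\Sigma\subset\partial\Omega$, let $\Omega_T(\Sigma)$ be the set of points of $\Omega$ that are joined to $\omega$ by a path in $\mathcal B$ of length less than $T$ avoiding $\partial\Omega\setminus\Sigma$. In particular,

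$$
\Omega_T:=\Omega_T(\partial\Omega)=\{x\in\Omega:\operatorname{dist}(x,\omega)<T\}.
$$

If $\Sigma\neq\emptyset$, then $\Omega_T(\Sigma)=\Omega$ for large $T$. When two media are compared they carry the indices $1,2$, and lengths refer to $c_1$ unless stated otherwise.

### 2.2 Adjoint states

For $f\in L^2$, define the adjoint states $v,w$ by

$$
\Box v=f\ \text{ in }\mathcal B,\qquad Hw=hv\ \text{ in }\Omega,\tag{2.3}
$$

with homogeneous Dirichlet conditions. Green's formula gives, for every $T'>0$,

$$
\int_0^{T'}\!\!\int_{\mathcal B}p(t)f(T'-t)=\int_0^{T'}\!\!\int_\Omega S(t)w(T'-t)-\int_0^{T'}\!\!\int_{\partial\Omega}g(t)\,D\partial_{\mathbf n}w(T'-t).\tag{2.4}
$$

We shall use the following classical progressing waves.

**Lemma 2.1.** *Let $O$ be a neighborhood of $y\in\mathcal B$, let $r=\operatorname{dist}(\cdot,y)$ and $N\ge3$. Let $\varrho$ be smaller than the injectivity radius at $y$ and than $\operatorname{dist}(y,\partial\mathcal B)$. There is $f\in C^{N-2}$, supported in $\{x\in O,\ t\ge r(x)>0\}$, such that*

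$$v=(t-r)_+^N\,a(t,x)\qquad\text{for } t<\varrho,\ x\notin O,$$

*where $a$ is real and smooth and does not vanish on $\{t=r\}$.*

*Proof.* Solve the transport equations along the geodesics issued from $y$, and sum by Borel's lemma. This gives $V=(t-r)^N_+a$ such that $\Box V$ is smooth for $x\ne y$. Let $\chi(x)$ vanish near $y$ and equal $1$ outside a compact subset of $O$, and take $f=[\Box,\chi]V$. Then $v-\chi V$ is smooth and supported in $\{t\ge r\}$, so it can be absorbed into $a$. □

### 2.3 Unique continuation and weighted estimates

We use two unique continuation theorems, in which $O$ is a connected open set.

**(U1)** [20] Let $Hu=0$ in $J\times O$, where $J$ is an open interval. If $u$ vanishes on $J\times O'$ for a nonempty open $O'\subset O$, or has zero Cauchy data on $J$ times a smooth open piece of $\partial O$, then $u=0$ in $J\times O$.

**(U2)** ([23]; see [22, Proposition 2.1]) Let $\Box u=0$ in $\mathbb R\times O$ and $u=0$ in $(-\infty,T)\times O'$, with $O'\subset O$ open. If $x$ is joined to $O'$ by a path in $O$ of length $\ell$, then $u=0$ near $(t,x)$ for all $t<T-\ell$.

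We also use the pseudodifferential calculus in $x$ with a large parameter $\sigma$ [14]. Its Sobolev norms are

$$
\|u\|_k=\big\|(\sigma^2+|\xi|^2)^{k/2}\hat u\big\|_{L^2},\qquad [\![u]\!]_k^2=\int_{\mathbb R}\|u(t)\|_k^2\,dt.
$$

Thus $\|u\|_k\le\sigma^{-j}\|u\|_{k+j}$ for $j\geq0$, and $\sigma$ counts as one derivative in the order of an operator. Constants denoted by $C$, including exponents, do not depend on $\sigma$.

**Lemma 2.2.** *Let $\Psi=bt+\varphi(x)$, with $b$ constant and $\varphi$ smooth near $x_*$. Write $Q_\sigma=e^{-\sigma\Psi}Qe^{\sigma\Psi}$. The following estimates hold for every real $k$, for large $\sigma$, and for $u$ compactly supported with $x$ in a small fixed neighborhood of $x_*$.*

*i) If $c|\nabla\varphi|<b$ at $x_*$, then*

$$\sigma[\![u]\!]_{k+1}\le C[\![\Box_\sigma u]\!]_k.\tag{2.5}$$

*For $k=0$, this also holds with norms taken over $\Omega$, if $u$ vanishes on $\partial\Omega$.*

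*ii) Let $\varphi=\varphi_1-\lambda\varphi_0^2$, where $\varphi_0=0$ and $\nabla\varphi_0\cdot\nabla\varphi_1\ne0$ at $x_*$. If $\lambda$ is fixed large enough, then*

$$[\![u]\!]_{k+2}\le C\sigma^{1/2}[\![H_\sigma u]\!]_k,\qquad \|u\|_{k+2}\le C\sigma^{1/2}\|\Delta_\sigma u\|_k.\tag{2.6}$$

*Proof.* Take first $k=0$. For i), put $U=e^{\sigma\Psi}u$. Integration by parts gives

$$
\int e^{-2\sigma\Psi}\,\Box U\,\partial_tU=\sigma\int e^{-2\sigma\Psi}\Big(b\big(|\partial_tU|^2+c^2|\nabla U|^2\big)-2c^2\partial_tU\,\nabla\varphi\cdot\nabla U\Big).
$$

The quadratic form on the right is positive definite. Moreover $b\sigma[\![u]\!]_0\le[\![e^{-\sigma\Psi}\partial_tU]\!]_0$, and (2.5) follows.

For ii), write $H_\sigma=Q_2+(iQ_1+\nu^{-1}\partial_t)+O(\sigma)$. Here $Q_2,Q_1$ are symmetric, with principal symbols

$$q_2=D(|\xi|^2-\sigma^2|\nabla\varphi|^2),\qquad q_1=-2\sigma D\,\xi\cdot\nabla\varphi.$$

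Since $\partial_t$ commutes with $Q_2$,

$$
[\![(Q_2+iQ_1+\nu^{-1}\partial_t)u]\!]_0^2\ge[\![Q_2u]\!]_0^2+\big(i[Q_2,Q_1]u,u\big).
$$

At $x_*$, on $\{q_2=0\}$, we have $\{q_2,q_1\}\ge\sigma^3(\lambda/C-C)$ with $C$ independent of $\lambda$. For large $\lambda$ and a suitable constant $\kappa$, the symbol $\kappa q_2^2+\sigma\{q_2,q_1\}$ is therefore positive elliptic of order $4$ near $x_*$. Gårding's inequality gives the first estimate. The second is proved in the same way.

For general $k$, apply these estimates to $\chi(x)\operatorname{Op}((\sigma^2+|\xi|^2)^{k/2})u$, where $\chi=1$ near the support of $u$. The commutators have order $k+1$ and contain no time derivative, so they are absorbed. □

## 3 The inverse problem

### 3.1 Formulation and main result

In this section $S=0$. The illuminations are supported in a nonempty open set $\gamma\subset\partial\Omega$. By linearity, nonnegative illuminations would suffice.

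**Theorem 3.1.** *Let $\Sigma\subset\partial\Omega$ be open and connected, with $\gamma\subset\Sigma$ and $\Omega_T(\Sigma)\neq\emptyset$. Consider two media that coincide in a neighborhood of $\Sigma$. Assume that $p_1=p_2$ on $(0,T)\times\omega$ for all $g\in C_c^\infty((0,T)\times\gamma)$. Then*

*i) $\mu_{a,1}=\mu_{a,2}$ and $D_1=D_2$ in $\Omega$;*

*ii) $c_1=c_2$ and $\Gamma_1=\Gamma_2$ in $\Omega_T(\Sigma)$.*

**Corollary 3.1** (Sharp recording time)**.** *Consider two media that coincide near $\partial\Omega$, and let $T>\operatorname{dist}(\omega,\Omega)$. They give the same data for all $g\in C_c^\infty((0,T)\times\gamma)$ if and only if*

$$(\mu_{a,1},D_1)=(\mu_{a,2},D_2)\ \text{ in }\Omega\qquad\text{and}\qquad(c_1,\Gamma_1)=(c_2,\Gamma_2)\ \text{ in }\Omega_T.$$

*If $T\le\operatorname{dist}(\omega,\Omega)$, the data vanish.*

**Remark 3.1.** The statement is false in the quasi-static model, because of the invariance found in [2]. Let $\kappa$ be smooth, $C^2$-close to $1$, and equal to $1$ near $\partial\Omega$. If $\nu^{-1}=0$, replacing $(D,\mu_a,h,I)$ by $(\kappa^2D,\ \kappa L\kappa,\ \kappa h,\ I/\kappa)$ leaves $p$ unchanged. Here $L\kappa$ denotes $L$ applied to $\kappa$.

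### 3.2 Recovery of the optical coefficients

We use the scalar case of a theorem of Kurylev, Oksanen and Paternain [13, Theorem 1.1].

**(BC)** Let $G_1,G_2$ be smooth Riemannian metrics on $\overline\Omega$, and let $V_1,V_2$ be smooth real potentials. Suppose that the Dirichlet-to-Neumann maps of $\partial_t^2-\Delta_{G_i}+V_i$, with input and observation on $\gamma$, agree for all times. Then there is an isometry $\Phi:(\overline\Omega,G_1)\to(\overline\Omega,G_2)$, equal to the identity on $\gamma$, such that $V_1=V_2\circ\Phi$.

**Proposition 3.1.** *Under the assumptions of Theorem 3.1, $L_1=L_2$.*

*Proof.* Put $p=p_1-p_2$ and $I=I_1-I_2$. Since $\Omega_T(\Sigma)\ne\emptyset$, some point of $\Sigma$ is reached from $\omega$ by an exterior path of length less than $T$. We take this point as the origin. By (U2), $p$ vanishes outside $\Omega$ near $(t,x)=(0,0)$.

*Step 1: the pressure determines the light.* Near $(0,0)$ the media coincide, so that

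$$\Box p=hI,\quad HI=0\quad\text{in }\Omega,\qquad p=\partial_{\mathbf n}p=I=0\quad\text{on }\partial\Omega.$$

By elliptic regularity, $p$ is smooth up to the boundary there. The first equation also gives $\partial_{\mathbf n}^2p=0$.

Let $\chi(t,x)$ be a cutoff with small support, equal to $1$ near $(0,0)$. Put $q=\chi p/h$ and $\rho=Hq$. The extension of $q$ by zero is $H^3$ in $x$, and $\rho=0$ on $\partial\Omega$. With $\widetilde A=h^{-1}Ah$, we have in $\Omega$

$$(\partial_t^2+\widetilde A)\rho=[\widetilde A,L]q+E,\qquad E=H(\partial_t^2+\widetilde A)q.$$

The commutator has order $3$. Where $\chi=1$, we have $E=HI=0$.

Let $\psi_0$ be the signed Euclidean distance to $\partial\Omega$, positive in $\Omega$. Take

$$\Psi=bt+\psi_0+|x|^2-\lambda\psi_0^2,$$

with $b>c(0)$ and $\lambda$ large. On the support of $q$ we have $\Psi\ge bt+|x|^2$ and $t\geq0$. Hence $\Psi\ge\ell_0>0$ on the support of $E$, with $\ell_0$ independent of $g$.

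Estimate (2.5) is insensitive to first order terms. Combining it with (2.6), we get

$$
[\![e^{-\sigma\Psi}q]\!]_3\le C\sigma^{1/2}[\![e^{-\sigma\Psi}\rho]\!]_1\le C\sigma^{-1/2}\big([\![e^{-\sigma\Psi}q]\!]_3+e^{-\sigma\ell_0}\big).
$$

Letting $\sigma\to\infty$ gives $q=0$ on $\{\Psi<\ell_0\}$. Thus $I=0$ near $(0,0)$.

Now apply (U1) in a connected one-sided neighborhood of $\Sigma$ where the media coincide. We find $\varepsilon>0$, independent of $g$, such that $\partial_{\mathbf n}I_1=\partial_{\mathbf n}I_2$ on $(0,\varepsilon)\times\gamma$.

*Step 2: from the surface to the whole body.* Take $g=\vartheta(t)g_0(x)$, with $g_0\in C_c^\infty(\gamma)$ and $0\le\vartheta\in C_c^\infty(0,\varepsilon/2)$ nonzero. Then $I_i$ is analytic in $t>\varepsilon/2$ with values in $H^2(\Omega)$. So the normal derivatives agree on $\gamma$ for all times.

By the Laplace transform, the Dirichlet-to-Neumann maps of $L_i+s$ agree on $\gamma$ for all $s>0$. By the Laplace transform again, those of $\partial_t^2+L_i$ agree on $\gamma$ for all times.

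With $G_i=D_i^{-1}dx^2$, we have $D_i^{d/4}L_iD_i^{-d/4}=-\Delta_{G_i}+V_i$, where $V_i-\mu_{a,i}$ depends only on $D_i$. Since $D_1=D_2$ near $\gamma$, (BC) applies.

The isometry $\Phi$ preserves the geodesics normal to $\gamma$, so it is the identity on an open subset of $\Omega$. It is also a conformal map of a Euclidean domain, hence real analytic. Therefore $\Phi$ is the identity. This gives $D_1=D_2$ and $\mu_{a,1}=\mu_{a,2}$. □

### 3.3 Local recovery of the sound speed and the Grüneisen coefficient

We now assume $L_1=L_2$ and set

$$m=c_2^2-c_1^2,\qquad\eta=h_1/h_2-1,\qquad K=\operatorname{supp}m\cup\operatorname{supp}\eta.$$

The next proposition is the core of the paper.

**Proposition 3.2.** *Let $y_0\in\Omega$ and $r_0>0$. Assume that, for both metrics, $3r_0$ is smaller than the injectivity radius at $y_0$ and than the distance from $y_0$ to $\partial\Omega$. Let $\operatorname{dist}(x_*,y_0)=r_0$, and assume that $K\setminus\{x_*\}$ does not meet the closed ball of center $y_0$ and radius $r_0$.*

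*Suppose that $y_0$ has a neighborhood $O$ such that $p_1=p_2$ on $(0,2r_0)\times O$ for all $g\in C_c^\infty((0,2r_0)\times\gamma)$. Then $x_*\notin K$.*

*Proof.* After a translation and a change of the time unit, $x_*=0$ and $c_1(0)=1$. Put $\psi_0=\operatorname{dist}(\cdot,y_0)-r_0$ and $\mathbf e=\nabla\psi_0(0)$. The functions $m,\eta$ vanish where $\psi_0\le0$, so they are flat at $0$. Fix

$$n=d+8,\qquad N=2n+5.$$

*Step 1: supports.* For $y$ near $y_0$, let $r_i$ be the distance to $y$ in medium $i$. Write $r=r_1$ and $\tau=t-r(x)$. When $y=y_0$, we have $r_1=r_2$ on $\{\psi_0\le0\}$. We can therefore choose a small Euclidean ball $B$ centered at $0$ such that, near $\overline B$ and for all $y$ close to $y_0$,

$$|c_i-1|,\quad|\nabla\psi_0-\mathbf e|,\quad|\nabla r_i-\mathbf e|\ <\ 1/100.$$

Shrink $O$ so that $r_1=r_2$ in $O$. Take the source $f$ of Lemma 2.1 for medium $1$, with $\varrho=2r_0$, and use it in both media. The differences $z=v_1-v_2$ and $w=w_1-w_2$ satisfy

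$$\Box_2z=-\operatorname{div}(m\nabla v_1),\qquad Hw=h_2(z+\eta v_1).\tag{3.7}$$

For $t<2r_0$ they are locally $H^{N-1}$, hence of class $C^{N-d-2}=C^{n+11}$. By (2.4), $w$ has zero Cauchy data on $(0,2r_0)\times\gamma$.

Choose $T_1>r_0$ close to $r_0$, and restrict $y$ so that $r_i(0)<T_1$. The sets $\{x\in K,\ r_i(x)\le t\le T_1\}$ then lie in as small a neighborhood of $(r_0,0)$ as we wish. By finite speed of propagation, $z(t)$ and $\eta v_1(t)$ are supported in $B$ for $t\le T_1$.

The function $\psi_0+\frac23\tau$ increases along the future causal curves of $\Box_2$ in $B$. It is nonnegative on the supports of $m\nabla v_1$ and $\eta v_1$. Also, $v_i=0$ for $t<r_i$. Hence, for $t<T_1$, both $z$ and $Hw$ are supported in

$$\mathcal S=\{x\in\overline B,\quad t\ge\min(r_1,r_2),\quad\psi_0+\tfrac23\tau\ge0\}.\tag{3.8}$$

Each time slice of $\mathcal S$ has connected complement in $\Omega$. Indeed, a point with $t<\min(r_1,r_2)$ leaves $\overline B$ in the direction $\mathbf e$ without meeting $\mathcal S$. A point with $\psi_0+\frac23\tau<0$ does so in the direction $-\mathbf e$.

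By (U1), **$w$ is also supported in $\mathcal S$** for $t<T_1$. In particular, $w$ vanishes ahead of the two fronts.

*Step 2: the weight.* Put

$$\psi=\psi_0+|x|^2-\lambda\psi_0^2,\qquad\Psi=\psi+\tfrac34\tau.$$

The spatial gradient of $\Psi$ at $0$ is close to $\mathbf e/4$. We fix $\lambda$, independent of $y$, so that Lemma 2.2 applies near $0$ to $\Box_2$ and $H$ with the weight $\Psi$, and to $\Delta$ with the weight $\psi$.

Let $B_0\subset B$ be a ball centered at $0$ on which $\lambda|\psi_0|\le1/2$. Define

$$M(\ell)=\sup\{|(\eta,m)(x)|:\ x\in B_0,\ \psi(x)\le\ell\},$$

with the supremum of the empty set equal to $0$. On $K\cap B_0$ we have $\psi\ge|x|^2$. So $M(\ell)=0$ for $\ell\le0$, and $M(\ell)=O(\ell^j)$ for every $j$. We must show that $M(\ell)=0$ for some $\ell>0$.

Let $x$ be near $0$. The two geodesics from $y$ to $x$ meet $K$ only after entering $B$, where $\psi_0$ increases along them at a rate at least $1/2$. Their parts in $K$ thus lie on final arcs of length $O(|x|)$, along which $\psi$ increases. Measuring each geodesic in the other metric gives

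$$|r_1-r_2|(x)\le CM(\psi(x))=O(|x|^3).\tag{3.9}$$

On $\mathcal S$ we therefore have $\tau\ge-C|x|^3$ and $\beta:=\psi_0+\frac23\tau\ge0$. Now

$$\Psi=\beta+\tfrac1{12}\tau+|x|^2-\lambda\psi_0^2,\qquad\psi_0^2\le2\beta^2+\tau^2.$$

It follows that

$$\Psi\ge C^{-1}(|\tau|+|x|^2)\quad\text{on }\mathcal S,\text{ near }(\tau,x)=(0,0).\tag{3.10}$$

*Step 3: choice of the points $y$.* Eliminating $z$ from (3.7) gives $Pw=F$, where

$$P=\Box_2h_2^{-1}H,\qquad F=\Box_2(\eta v_1)-\operatorname{div}(m\nabla v_1).$$

In the coordinates $(\tau,x)$,

$$P_\sigma:=e^{-\sigma\psi}Pe^{\sigma\psi}=\sum_{j\le4}P_j\partial_\tau^j,$$

where $P_j$ has order $4-j$ and is independent of $\tau$. Writing $s$ for $\partial_\tau$, the principal symbol is

$$-\frac D{h_2}\,(s^2-c_2^2\zeta^2)\,\zeta^2,\qquad\zeta=\Xi-s\nabla r,\quad\Xi=i\xi+\sigma\nabla\psi,\tag{3.11}$$

where $\zeta^2=\zeta\cdot\zeta$ is the bilinear square.

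Fix $x=0$ and $(\xi,\sigma)\neq0$ with $\sigma\ge0$. As $y$ varies, $\theta=\nabla r(0)$ covers a neighborhood of $\mathbf e$ in the unit sphere. Since $d\geq2$, the number $\Xi\cdot\theta$ takes infinitely many values. Choose $y,y'$ giving two different values whose squares are not $\Xi^2$. For each of these points, the equation

$$\zeta^2=s^2-2s\,\Xi\cdot\theta+\Xi^2=0$$

has two distinct roots, and one of them satisfies $\operatorname{Re}s>\frac34\sigma$. Indeed, if $\sigma>0$, the real parts of the roots add up to $2\sigma\,\mathbf e\cdot\theta$. If $\sigma=0$, the roots are $i\xi\cdot\theta\pm(|\xi|^2-(\xi\cdot\theta)^2)^{1/2}$.

Call the selected roots $s$ and $s'$. They are simple roots of (3.11). They are different, because a nonzero root determines $\Xi\cdot\theta$. Both have positive real part, so $s^2\ne s'^2$.

By compactness, finitely many open cones $\mathcal C$ cover $\{(\xi,\sigma)\neq0,\ \sigma\ge0\}$, each with such a pair $y,y'$. For a small ball $\mathcal N\subset B_0$ centered at $0$, the roots of $\zeta^2=0$ continue smoothly to $\mathcal N\times\mathcal C$ and keep these properties uniformly. From now on, $y$ is one of these finitely many points. Coefficients are extended from $\mathcal N$ to $\mathbb R^d$ when needed.

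*Step 4: localization and a rough bound.* Take cutoffs $\chi_0(x)$ and $\chi_1(\tau)$ with small supports, equal to $1$ near $0$. Without changing notation, multiply $(\eta,m)$ by $\chi_0$, $v_1$ by $\chi_1$, and $(z,w)$ by $\chi_0\chi_1$. The function $M$ is left as defined above.

The equations (3.7) now hold up to errors of class $C^{n+10}$, and $Pw=F+E$ with $E\in C^{n+8}$. By (3.10), all the errors are supported in $\{\Psi\ge\ell_0\}$ for some $\ell_0>0$. Decrease $\ell_0$ so that $M(\ell_0)\le1$ and $\chi_0=1$ for $|x|^2\le\ell_0$.

A tilde will denote multiplication by $e^{-\sigma\psi}$. Set

$$X=\|(\tilde\eta,\tilde m)\|_{2-n},\qquad\mathcal E=\sup_{0\le\ell\le\ell_0}e^{-\sigma\ell}M(\ell)^2+e^{-\sigma\ell_0}.$$

Our aim is to prove $X\le\sigma^C\mathcal E$.

Differentiate (3.7) $j$ times in $t$, for $j\le n+3$. We have $v_1\in C^{N-1}$, and $v_1=0$ for $\tau<0$. So $e^{-3\sigma\tau/4}\partial_t^jv_1$ and $e^{-3\sigma\tau/4}\partial_t^j\nabla v_1$ have $C^n$ norms $O(\sigma^n)$. Applying (2.5) to $\partial_t^jz$, and then (2.6) to $\partial_t^jw$, we obtain

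$$[\![e^{-\sigma\Psi}\partial_t^jw]\!]_{2-n}\le\sigma^C(X+\mathcal E),\qquad j\le n+3.$$

These functions therefore obey a bound of the same form in $H^{-n}(\mathbb R^{1+d})$, a space preserved by the change of coordinates $(t,x)\mapsto(\tau,x)$. In the new coordinates we use

$$\|U\|_{L^2_\tau H_x^{-n}}\le C\sum_{i\le n}\|\partial_\tau^iU\|_{H^{-n}(\mathbb R^{1+d})}.$$

Introduce the notation $[\![U]\!]_k^+=\big(\int_0^\infty e^{-3\sigma\tau/2}\|U(\tau)\|_k^2\,d\tau\big)^{1/2}$. We have shown that

$$[\![\partial_\tau^j\tilde w]\!]^+_{-n}\le\sigma^C(X+\mathcal E),\qquad j\le3.\tag{3.12}$$

*Step 5: a relation on the front.* Fix one cone and one of its two points $y$. Shrink $\mathcal N\times\mathcal C$ slightly, keeping the covering. Extend the root $s$ from this set to a global symbol of order $1$ with $\operatorname{Re}s-\frac34\sigma\ge C^{-1}|(\xi,\sigma)|$.

There is an operator $\Lambda$ with principal symbol $s$ such that

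$$R:=\sum_j\Lambda^jP_j\quad\text{has order }-\infty\text{ on }\mathcal N\times\mathcal C.$$

Indeed, the principal symbol of $R$ vanishes there. Adding a symbol of order $1-i$ to $\Lambda$, with $i\geq1$, changes $R$ at order $4-i$ by the product of this symbol with the $s$-derivative of (3.11). This derivative is elliptic because the root is simple. So the lower order terms are found recursively and summed asymptotically.

For large $\sigma$, the operator $\Lambda$ has an inverse of order $-1$. Moreover,

$$P_\sigma=(\partial_\tau-\Lambda)P'+R,\qquad P'=\sum_{j\le4}\sum_{i<j}\partial_\tau^{j-1-i}\Lambda^iP_j,$$

and $P'$ has total order $3$.

The function $F$ involves only $\eta$, $m$ and $v_1=\tau_+^Na$. It is thus smooth in $\{\tau\ge0\}$. On this half-space, define

$$Y=P'\tilde w+\sum_{j=0}^N\Lambda^{-j-1}\partial_\tau^j\tilde F.$$

The sum telescopes under $\partial_\tau-\Lambda$, and we find

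$$Z:=(\partial_\tau-\Lambda)Y=\tilde E-R\tilde w+\Lambda^{-N-1}\partial_\tau^{N+1}\tilde F.$$

Put $k=N+1-n=n+6$. The function $Y$ vanishes for large $\tau$. Differentiating $e^{-3\sigma\tau/2}\|Y(\tau)\|_k^2$ and using Gårding's inequality gives

$$\|Y(0)\|_k+[\![Y]\!]^+_{k+1/2}\le C[\![Z]\!]^+_{k-1/2}.$$

Let $\chi,\chi'$ be operators of order $0$, microsupported in $\mathcal N\times\mathcal C$, with $\chi'=1$ near the microsupport of $\chi$. Apply the same estimate, with decreasing indices, along a chain of nested cutoffs between $\chi$ and $\chi'$. Their commutators with $\Lambda$ have order $0$, so each link gains one order. For every $l$ we get

$$\|\chi Y(0)\|_k\le C_l\Big([\![\chi'Z]\!]^+_{k-1/2}+[\![Y]\!]^+_{-l}+[\![Z]\!]^+_{-l}\Big).\tag{3.13}$$

We bound the terms as follows.

- The contribution of $\tilde E$ is at most $\sigma^Ce^{-\sigma\ell_0}$.
- Each $\partial_\tau^j\tilde F$ is an operator of order at most $2$ applied to $(\tilde\eta,\tilde m)$. The last term of $Z$ thus contributes at most $C\sigma^{-1/2}\|(\tilde\eta,\tilde m)\|_{3/2-n}\le C\sigma^{-1}X$.
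- The operator $\chi'R$ has order $-\infty$. By (3.12), the term $\chi'R\tilde w$ and the last two terms of (3.13) contribute at most $C\sigma^{-1}(X+\mathcal E)$, if $l$ is large.

It remains to bound the term $P'\tilde w(0)$ in $Y(0)$. The function $w$ is $C^{n+11}$ and vanishes for $\tau<-|r_1-r_2|$. By Taylor's formula, its derivatives of order at most $k+3=n+9$ are $O(|r_1-r_2|^2)$ at $\tau=0$. So (3.9) gives $\|P'\tilde w(0)\|_k\le\sigma^C\mathcal E$.

Now set $\mathcal F=\sum_{j\le N}\Lambda^{N-j}\partial_\tau^j\tilde F(0)$. We have proved

$$\|\chi\Lambda^{-N-1}\mathcal F\|_k\le C\sigma^{-1}X+\sigma^C\mathcal E.$$

Since $v_1=\tau^Na$ for $\tau\geq0$, the expression $\mathcal F$ is an operator of order $2$ applied to $(\tilde\eta,\tilde m)$. Its principal symbol is obtained from the definition of $F$ by replacing $\partial_\tau$ by $s$ and $v_1$ by $N!\,a|_{\tau=0}$. This gives

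$$N!\,a|_{\tau=0}\,\big[(s^2-c_2^2\zeta^2)\,\tilde\eta+s\,(\zeta\cdot\nabla r)\,\tilde m\big].$$

On $\mathcal N\times\mathcal C$ we have $\zeta^2=0$, and hence $\Xi^2=2s\,\zeta\cdot\nabla r+s^2/c_1^2$. The bracket therefore equals

$$\tfrac12\big(s^2\tilde\alpha+\Xi^2\tilde m\big),\qquad\alpha:=2\eta-m/c_1^2.$$

The function $\alpha$ does not depend on $y$, and $\Xi^2$ is the principal symbol of $\Delta_\sigma=e^{-\sigma\psi}\Delta e^{\sigma\psi}$. Lower order terms and commutators cost at most $C\sigma^{-1}X$. As $a\neq0$ on the front, we conclude that

$$\|\chi(\Lambda^2\tilde\alpha+\Delta_\sigma\tilde m)\|_{-n}\le C\sigma^{-1}X+\sigma^C\mathcal E.\tag{3.14}$$

*Step 6: the weighted estimate.* Write (3.14) for $y$ and for $y'$, and subtract. Since $s^2-s'^2$ is elliptic on $\mathcal N\times\mathcal C$, the right side of (3.14) bounds $\|\chi\tilde\alpha\|_{2-n}$, up to a constant. It then bounds $\|\chi\Delta_\sigma\tilde m\|_{-n}$ as well. Summing over a microlocal partition of unity gives

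$$\|\tilde\alpha\|_{2-n}+\|\Delta_\sigma\tilde m\|_{-n}\le C\sigma^{-1}X+\sigma^C\mathcal E.$$

The second estimate in (2.6) now yields $X\le C\sigma^{-1/2}X+\sigma^C\mathcal E$. For large $\sigma$, therefore,

$$X\le\sigma^C\mathcal E.\tag{3.15}$$

*Step 7: iteration.* Let $\delta=(\eta,m)$ and $l=2(n+d)$. Take a mollifier of radius $\varepsilon\le1/\sigma$ whose moments of orders $1,\dots,l-1$ vanish. Pairing it with $\delta$ gives

$$|\delta(x)|\le C\varepsilon^{-n-d}e^{\sigma\psi(x)}X+C\varepsilon^l.$$

If $0<|\delta(x)|\le1$, choose $\varepsilon=\sigma^{-1}|\delta(x)|^{1/l}$. The last term is absorbed, and $|\delta(x)|^{3/2}\le\sigma^Ce^{\sigma\psi(x)}X$. With (3.15), we obtain $q>0$ such that, for all large $\sigma$,

$$\sup_{0\le\ell\le\ell_0}e^{-\sigma\ell}M(\ell)^{3/2}\le\sigma^q\Big(\sup_{0\le\ell\le\ell_0}e^{-\sigma\ell}M(\ell)^2+e^{-\sigma\ell_0}\Big).\tag{3.16}$$

Define

$$\ell(\sigma)=\sup\{\ell\le\ell_0:\ M(\ell)\le\sigma^{-2q}/4\}.$$

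For $\ell<\ell(\sigma)$ we have $\sigma^qM(\ell)^2\le\frac12M(\ell)^{3/2}$, so these values of $\ell$ are absorbed in (3.16). Hence

$$M(\ell)^{3/2}\le4\sigma^qe^{-\sigma(\ell(\sigma)-\ell)}\qquad(\ell\le\ell_0).$$

It follows that $\ell(2\sigma)\ge\ell(\sigma)-C\sigma^{-1}\log\sigma$. Summing these inequalities,

$$\ell(2^j\sigma)\ge\ell(\sigma)-C\sigma^{-1}\log\sigma\qquad\text{for all }j\geq0.$$

Since $M$ is flat at $0$, we have $\ell(\sigma)\ge\sigma^{-1/2}$ for large $\sigma$. For one such $\sigma$, the right side above is positive. Letting $j\to\infty$ gives $M(\ell)=0$ for some $\ell>0$. Thus $0\notin K$. □

### 3.4 Proof of the main result

*Proof of Theorem 3.1.* Assertion i) is Proposition 3.1. It implies $I_1=I_2$, so that $\Box_1(p_1-p_2)=0$ outside $K$.

Suppose that $K$ meets $\Omega_T(\Sigma)$. Then some path from $\omega$ to $K$ avoids $\partial\Omega\setminus\Sigma$ and has length less than $T-4\varepsilon$, for some $\varepsilon>0$ that we may decrease at will. Stop this path at its first point in $K$. That point lies in $\Omega$, because $K\cap\Sigma=\emptyset$.

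Take an earlier point $y_1$ of the path, at distance less than $\varepsilon$ from the endpoint. Let $x_*$ be a point of $K$ nearest to $y_1$, at distance $2r_0<\varepsilon$. Let $y_0$ be the midpoint of the minimizing geodesic from $y_1$ to $x_*$.

For small $\varepsilon$, the closed ball of center $y_0$ and radius $r_0$ meets $K$ only at $x_*$, and $r_0$ is as small as Proposition 3.2 requires. Moreover, $y_0$ is joined to $\omega$ outside $K$ by a path of length less than $T-3\varepsilon$. By (U2), $p_1=p_2$ near $y_0$ for $t<2r_0$.

Proposition 3.2 gives $x_*\notin K$, a contradiction. Hence $c_1=c_2$ and $h_1=h_2$ in $\Omega_T(\Sigma)$. Since $\mu_{a,1}=\mu_{a,2}$, this proves ii). □

*Proof of Corollary 3.1.* Necessity is Theorem 3.1 with $\Sigma=\partial\Omega$. Conversely, if the stated equalities hold, then $I_1=I_2$, and $\Box_1(p_1-p_2)$ vanishes where $\operatorname{dist}(x,\omega)<T$. Finite speed of propagation gives $p_1=p_2$ on $(0,T)\times\omega$. It also gives the last assertion. □

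## 4 Sources under the surface

We now take $g=0$, as in [6]. Fix $x_0\in\partial\Omega$, and let $W$ be the intersection of $\Omega$ with any ball centered at $x_0$. The two media are no longer assumed to coincide anywhere in $\Omega$.

**Theorem 4.1.** *Assume that $\Omega_T(\{x_0\})\neq\emptyset$, and that $p_1=p_2$ on $(0,T)\times\omega$ for all $S\in C_c^\infty((0,T)\times W)$. Then $\mu_a$ and $D$ coincide in $\Omega$, and $c$ and $\Gamma$ coincide in $\Omega_T(\{x_0\})$. In particular, all four coefficients are determined once $T$ is so large that $\Omega_T(\{x_0\})=\Omega$.*

*Proof.* By (U2), there are $\varepsilon>0$ and a small ball $U$ centered at $x_0$ such that $p_1=p_2$ on $(0,\varepsilon)\times(U\setminus\overline\Omega)$. By (2.4), $w_1=w_2=:w$ on $(0,\varepsilon)\times W$ whenever $f$ is supported in $U\setminus\overline\Omega$.

Shrink $U$ so that its diameter is less than $\varepsilon$ and than the injectivity radii, in both metrics. We use the sources of Lemma 2.1, centered at points $y\in U\setminus\overline\Omega$. Let $r_i$ be the distance to $y$ in medium $i$.

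*Step 1: the sound speed near $x_0$.* Take the source built for medium $1$, and let $x\in U\cap W$. If $r_1(x)<r_2(x)$, then $H_2w=0$ near $(r_1(x),x)$. By hypoellipticity, $w$ is smooth there. So is $v_1=h_1^{-1}H_1w$, which contradicts Lemma 2.1.

By symmetry, $r_1=r_2$ on $U\cap W$. The eikonal equation gives $c_1=c_2$ there.

*Step 2: the other coefficients near $x_0$.* After shrinking $\varepsilon$ and $U$ again, $v_1=v_2=:v$ for $t<\varepsilon$. Hence

$$Qw=0,\qquad Q=h_1^{-1}H_1-h_2^{-1}H_2.$$

At $(r(x),x)$, the covector $(1,-\nabla r)$ belongs to the wave front set of $v$, and so to that of $w$. It is therefore characteristic for $Q$. Thus the second order part $-(D_1/h_1-D_2/h_2)\Delta$ of $Q$ vanishes in $U\cap W$.

The same argument now applies to the first order part $\kappa\partial_t+\beta\cdot\nabla$, and gives $\kappa=\beta\cdot\nabla r$. As $y$ varies, $\nabla r(x)$ covers an open piece of a sphere, which lies in no affine hyperplane. So $\kappa=0$ and $\beta=0$. The zeroth order coefficient vanishes too, because $w$ is singular at $(r(x),x)$.

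Thus $Q=0$. The coefficient of $\partial_t$ gives $h_1=h_2$, and then $H_1=H_2$. The media coincide near $x_0$.

*Step 3: reduction to Theorem 3.1.* Let $\Sigma=\gamma$ be a small connected neighborhood of $x_0$ in $\partial\Omega$. For $f$ supported in $\omega$, (2.4) gives $w_1=w_2$ on $(0,T)\times W$. Hence $D_1\partial_{\mathbf n}w_1=D_2\partial_{\mathbf n}w_2$ on $(0,T)\times\gamma$.

By (2.4) again, the two media give the same data for all surface illuminations on $\gamma$. Theorem 3.1 applies. □

Encoding many inputs in a single one is a known device for diffusion equations [9, 10, 24]. Those arguments concern equations that are analytic in time, which the pressure equation is not. We use branch points of the Laplace transform instead.

Choose $f_k\in C_c^\infty(W)$, with $0\le f_k\le1$, whose span is dense in $L^2(W)$. Set

$$S_*(t,x)=\sqrt t\,e^{-t}\sum_{k\ge1}2^{-k}(1+\cos kt)f_k(x).\tag{4.17}$$

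This source is bounded, nonnegative and independent of the medium.

**Theorem 4.2** (One source)**.** *If two media give the same $p$ on $(0,\infty)\times\omega$ for the source $S_*$, then they are equal.*

*Proof.* Let $\mathcal K(s):L^2(W)\to L^2(\omega)$ be the difference of the two operators

$$\mathbb 1_\omega(s^2+A_i)^{-1}\mathbb 1_\Omega h_i(s/\nu+L_i)^{-1},$$

with Dirichlet conditions. Since $\mathcal B$ and $\Omega$ are bounded, $\mathcal K$ is meromorphic in $\mathbb C$. The assumption gives $\mathcal K(s)\widehat S_*(s)=0$ for $\operatorname{Re}s>0$. Here

$$
\widehat S_*(s)=\frac{\sqrt\pi}2\sum_{k\geq1}2^{-k}\Big((s+1)^{-3/2}+\tfrac12(s+1-ik)^{-3/2}+\tfrac12(s+1+ik)^{-3/2}\Big)f_k.
$$

The identity continues to $\operatorname{Re}s>-1$.

Let $s_k=-1+ik$. In the disc $|s-s_k|<1/2$, all terms of the series other than the multiple of $(s-s_k)^{-3/2}f_k$ add up to a holomorphic function. So $(s-s_k)^{-3/2}\mathcal K(s)f_k$ extends meromorphically to this disc. This is possible only if $\mathcal K(\cdot)f_k$ vanishes identically.

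By density, $\mathcal K=0$. The data then agree for all sources supported in $W$ and for all times, and Theorem 4.1 applies. □

**Remark 4.1.** Take exact data, the source (4.17) and $T=\infty$. Among smooth media, the unpenalized least squares functional of [6] then vanishes only at the true medium. This remains so when $\Gamma$ and $c$ are added to the control variable.

## 5 Conclusion

For smooth coefficients, the time-resolved model (1.1) is identifiable from partial pressure data. When the medium is known near the surface, the part of the body that is determined in a given time is described exactly.

These are uniqueness results, and we prove no stability estimate. Remark 3.1 shows that the optical coefficients are separated from $\Gamma$ only by the term $\nu^{-1}\partial_tI$, which is small in practice. Proposition 3.2 uses the divergence form of the wave operator in (1.1), and we make no claim for $c^{-2}\partial_t^2-\Delta$.

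Several cases remain open: a single source in finite time, finitely many pointwise sensors, discontinuous coefficients, and surface illumination of a body that is unknown near its whole surface.
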